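# Tight Limits on Estimating Gaussian Mutual Information using Multi-Set Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network that is invariant to separate permutations of two input sets cannot see which elements were sampled together. We determine how much this costs when estimating the mutual information $I$ between standard Gaussian vectors in $\mathbb R^d$ with componentwise correlation $\rho$. For every $n$, $d$ and $0<\rho<1$, we find the Fisher information of $n$ pairs whose pairing is hidden, up to absolute constants. For $I\ge2$ this gives the minimax squared error over the window $[I-1,I]$, and a single cross-set sum tuned to that window attains it. The error is at least a constant times $e^{-2I}$, however large $n$ is. When $d/\log n\to\infty$ and $I=\beta\log n$, it is $n^{-\zeta(\beta)+o(1)}$, where $\zeta(\beta)$ equals $2\beta$ up to $\beta=1/3$, then $1-(1-\beta)^2/(4\beta)$ up to $\beta=1$, and $1$ thereafter. The lower bounds hold for every partially permutation invariant function.

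## 1 Introduction

Building a symmetry into a network is harmless when the symmetry discards nothing relevant. Selby et al. (2022) introduced the Multi-Set Transformer for functions $f(X,Y)$ that are unchanged when $X$ and $Y$ are permuted separately. This suits the KL divergence between two independently sampled distributions. They also train the model to estimate the mutual information of correlated Gaussians, where the symmetry erases the pairing of the two samples. Even so, they report very accurate estimates in dimensions 10 and 20, and weaker results than their baselines in dimension 2. Universal approximation does not tell us whether a better network could improve on this.

We answer this question for their Gaussian family, up to absolute constants. We give an explicit number $N(n,d,\rho)$ such that two unpaired sets of size $n$ carry as much Fisher information as $N$ observed pairs. This yields a lower bound for every multi-set architecture and every training procedure. For $I\ge2$, a simple cross-set model attains the bound on a prescribed window of one nat. In high dimension the answer is, on the exponential scale, that pairing is unnecessary for $n\le e^{I}$ and that samples beyond $n=e^{3I}$ are useless. At that point the two sets are worth $e^{2I}$ pairs.

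## 2 Related Work

Statisticians call paired data with a hidden pairing a *broken sample*. DeGroot and Goel (1980) studied estimation of $\rho$ for $d=1$, and showed that at $\rho=0$ the sample carries the information of one pair. Chan and Loh (2001) proposed a moment-based approximation to its likelihood. Bai and Hsing (2005) showed that consistent discrimination is impossible for fixed laws with square-integrable density ratio and maximal correlation below one. The existence of an error floor is therefore known. We determine its size and the whole approach to it, uniformly in $n$, $d$ and $\rho$.

Recent work on the Gaussian model concerns detection and matching. Following K. and Nazer (2022) and Elimelech and Huleihel (2023), Jiao et al. (2025) found the sharp threshold for detecting dependence. Almost exact recovery of the pairing has its threshold at $I\approx\log n$ (Wang et al., 2022; Dai et al., 2023). These results do not give the estimation error between the two thresholds.

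Bi et al. (2026) estimate bounded densities from many broken batches using a sum over all cross pairs, which is also the form of our statistic. Chen et al. (2026) prove worst-case lower bounds for covariance estimation with hidden correspondences, and Gong et al. (2026) treat shuffled regression. Pretrained estimators that receive pairs as tokens (Hu et al., 2024; Gritsai et al., 2025) are not subject to our bounds.

Our proof borrows three tools: the Bakry–Émery calculus (Bakry et al., 2014), the cycle-index computation of Bai and Hsing, and a sequential revelation argument in the style of Radhakrishnan (1997).

## 3 Method

### 3.1 Background

Let $\gamma$ be the standard Gaussian measure. Under $P_\rho$, the vectors $x,y\in\mathbb R^d$ are jointly Gaussian, each has law $\gamma$, and their cross-covariance is $\rho$ times the identity. Replacing $y$ by $-y$ changes the sign of $\rho$, so we take $0<\rho<1$. Put

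$$
I=I(\rho)=-\frac d2\log(1-\rho^2),\qquad \sigma=\rho\sqrt d,\qquad \alpha=\rho I'(\rho)=\frac{\sigma^2}{1-\rho^2}.
$$

Let $L=L_\rho$ be the density of $P_\rho$ with respect to $\gamma\otimes\gamma$. We write $\mathbb E_r$ for expectation under $P_r$, and $\mathbb E=\mathbb E_\rho$. The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such constants.

### 3.2 Unpaired Sets

Draw $(x_i,y_i)_{i\le n}$ independently from $P_\rho$, and let $X=(x_i)$ and $Y=(y_i)$. A function is *partially permutation invariant* if $f(\pi_1X,\pi_2Y)=f(X,Y)$ for all permutations $\pi_1,\pi_2$. Such a function can be computed from $(X,\pi Y)$, where $\pi$ is a hidden uniform permutation. This observation has density

$$
\mathbf L_\rho(X,Y)=\frac1{n!}\sum_{\pi}\prod_{i=1}^nL_\rho(x_i,y_{\pi(i)})
$$

with respect to $\gamma^{\otimes2n}$. Its Fisher information about the parameter $I$ is

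$$
J_n=\mathbb E\big[(\partial_I\log\mathbf L_\rho)^2\big].
$$

One pair has $J_1=(1+\rho^2)/\sigma^2$, and $n$ observed pairs have $nJ_1$. The ratio $J_n/J_1$ is thus an effective sample size. It does not depend on the parametrization.

### 3.3 The Effective Sample Size

Let $\theta$ be the unique minimizer in

$$
M=\min_{0\le\theta\le1}n^{1-\theta}\,\mathbb EL^\theta=\min_{0\le\theta\le1}\frac{n^{1-\theta}e^{\theta I}}{(1-\theta^2\rho^2)^{d/2}},
$$

and define

$$
\omega=\sigma\,\frac{1-\theta}{1-\theta\rho},\qquad N=M\,\frac{(1+\theta\sigma)^2}{1+\theta\omega}. \tag{1}
$$

Since $\omega\le\sigma$, we have $1\le M\le N\le(1+\sigma)^2M$. Let $\bar G=\theta\sigma^2/(1-\theta^2\rho^2)$, which lies in $[0,\alpha]$. Differentiation shows that

$$
\theta=0\ \text{ if }\log n\le I,\qquad \theta=1\ \text{ if }\log n\ge I+\alpha,\qquad I+\bar G=\log n\ \text{ otherwise}. \tag{2}
$$

### 3.4 The Estimator

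Cap the density ratio at $b=\max(n,e^I)$, setting $\kappa=\min(L_\rho,b)$. Let $\bar\kappa$ be $\kappa$ with its $\gamma$-average in each argument subtracted and its overall average added back. Define

$$
T(X,Y)=\frac1n\sum_{x\in X}\sum_{y\in Y}\bar\kappa(x,y).
$$

Suppose that $I\ge2$ and that the true correlation $r>0$ satisfies $I(r)\in[I-1,I]$. The function $\mu$ defined by $\mu(I(r))=\mathbb E_rT$ is strictly increasing on this window (Appendix C). The estimator $\hat I$ clips $T$ to $[\mu(I-1),\mu(I)]$ and applies $\mu^{-1}$.

In the terms of Selby et al., this is a one-block, cross-only relation network with sum pooling, pair encoder $\bar\kappa$ and a scalar decoder.

## 4 Theoretical Analysis

The existing route to lower bounds compares the sample with independent sets. The second moment bound of Bai and Hsing (2005) and Jiao et al. (2025) gives

$$
\mathbb E_0\mathbf L_\rho^2\le\prod_{k\ge1}(1-\rho^{2k})^{-\binom{d+k-1}{k}}.
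$$

The right side is at least $\exp(e^{2I}-1)$, so it says little about nearby nonzero correlations once $I$ is large. Our main theorem has no such restriction.

**Theorem 4.1.** *For all $n\ge1$, $d\ge1$ and $0<\rho<1$,*

$$
c\,NJ_1\le J_n\le C\,NJ_1 .
$$

For $I\ge2$, define the local minimax risk

$$
R_n(I)=\inf_f\ \sup_{r>0:\ I-1\le I(r)\le I}\ \mathbb E_r\big(f(X,Y)-I(r)\big)^2,
$$

where $f$ ranges over all measurable partially permutation invariant functions.

**Theorem 4.2.** *For all $n\ge1$, $d\ge1$ and $I\ge2$,*

$$
R_n(I)\asymp\min\{1,\sigma^2/N\}.
$$

*The estimator of Section 3.4 attains the upper bound. The lower bound also holds for the risk averaged over the prior density $2\sin^2(\pi(I-t))$ on $t\in[I-1,I]$.*

The proofs are in Appendices A–C. The lower bounds apply to trained networks by conditioning on the independent training data.

Selby et al. draw $\rho$ uniformly from $(-1,1)$. For that distribution we obtain the following.

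**Corollary 4.3.** *If $\rho$ is uniform on $(-1,1)$, every partially permutation invariant estimator of $I(\rho)$ has mean squared error at least $c/\sqrt d$, for every $n$.*

Indeed, at $I=2$ we have $\sigma\asymp1$ and $N\le C$, so the average risk in Theorem 4.2 is at least $c$. On $[1,2]$, positive values of $\rho$ give $I(\rho)$ the density $(1-\rho^2)/(2d\rho)\ge e^{-4}/(4\sqrt d)$. This dominates $c/\sqrt d$ times the prior in the theorem.

By contrast, with the pairing known, the estimator

$$
-\frac d2\log\frac{\sum_i|x_i+y_i|^2\sum_i|x_i-y_i|^2}{(2nd)^2}
$$

has mean squared error $O(d/n)$ for every $\rho$. Its error is $-d/2$ times the sum of two independent copies of $\log(\chi^2_{nd}/(nd))$.

## 5 Scaling

Formula (1) simplifies in the main regimes.

**Corollary 5.1.** *Let $I\ge2$. Then $R_n(I)\ge ce^{-2I}$ for all $n$ and $d$, and the following hold.*

| Regime | Local minimax risk $R_n(I)$ |
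|---|---|
| $\log n\le I$ | $\asymp\min\{1,\sigma^2/n\}$ |
| $\log n\ge I+\alpha$ | $\asymp e^{-2I}$ |
| $\log n\ge I$, with constants depending on $d$ | $\asymp_d\ e^{-I}\big(1+\min\{\log n-I,\alpha\}\big)^{-d/2}$ |
| $n\to\infty$, $d/\log n\to\infty$, $I=\beta\log n$, $\beta>0$ fixed | $n^{-\zeta(\beta)+o(1)}$ |

*Here*

$$
\zeta(\beta)=\begin{cases}2\beta,&\beta\le1/3,\\ 1-\dfrac{(1-\beta)^2}{4\beta},&1/3\le\beta\le1,\\ 1,&\beta\ge1.\end{cases}
$$

To derive this, note that $I\ge2$ implies $1/2\le\sigma\le\sqrt{2I}$. The floor follows from $M\le\mathbb EL=e^{2I}$, and the first two rows follow from (2).

For the third row, $N/\sigma^2\asymp_dM$. Put $g=\log n-I$. If $g\ge\alpha$, then $M=e^I(1+\alpha/d)^{d/2}$. Otherwise $g=\bar G$, which gives $M=e^{I+(1-\theta)g}(1+\theta g/d)^{d/2}$ and $0\le(1-\theta)g\le d$.

In the last row $\rho\to0$ and $\sigma^2\sim2I$. Hence $\log M/\log n$ tends to $\min_{0\le\theta\le1}(1-\theta+\beta\theta+\beta\theta^2)=\zeta(\beta)$.

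These rates suggest a reading of the experiment of Selby et al., taking the two marginal samples as the two input sets. At $\rho=1/2$, the ceiling $(1+\sigma)^2e^{2I}$ on $N$ is about 5 for $d=2$, 120 for $d=10$, and 3300 for $d=20$. With 100 to 150 samples, this ceiling is far below the sample size only for $d=2$, where their model trails its baselines. The comparison is qualitative, since we have not tracked constants.

## 6 Discussion and Conclusion

On the Gaussian benchmark, the accuracy of a multi-set network is limited by its symmetry. In the local minimax sense of Theorem 4.2, depth and attention can improve on one cross-set sum by at most a constant factor. To do better, a model must be given the pairing.

The lower bounds extend to any class of distributions containing this Gaussian family. The matching estimator is more specialized: it uses the known family, the sign of the correlation and a window of one nat. We do not construct an estimator that adapts to all windows, and we do not treat sets of unequal size.

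## Appendix A: Gaussian Identities

Throughout, $U_0,V_0$ are independent $\chi^2_d$ variables. By Stirling's formula, their density is at most $C/\sqrt d$ when $d\ge2$. For every $d\ge1$ it is at least $c/\sqrt d$ on $[d-\sqrt d/2,\,d+\sqrt d]$.

Put

$$
U=\frac{|x+y|^2}{2(1+\rho)},\qquad V=\frac{|x-y|^2}{2(1-\rho)},\qquad G=\frac\rho2(U-V).
$$

The Gaussian density formula gives

$$
\ell:=\log L=I+G=I+\frac{|x|^2}2-\frac{|x-\rho y|^2}{2(1-\rho^2)}, \tag{3}
$$

and under $P_r$,

$$
(U,V)\overset{\rm law}=\Big(\frac{1+r}{1+\rho}U_0,\ \frac{1-r}{1-\rho}V_0\Big). \tag{4}
$$

The score of one pair is

$$
s:=\partial_I\ell=\frac{(1-\rho)(U-d)-(1+\rho)(V-d)}{2d\rho}=\frac{(1-\rho)G}{\sigma^2}+1-\frac Vd .
$$

We also have $|x-\rho y|^2\le(1-\rho^2)[(1-\rho)U+(1+\rho)V]$ and $|x|^2\le(1+\rho)U+(1-\rho)V$. Substitute $U=V+2G/\rho$ and write $\xi=|G|/\sigma^2+|V/d-1|$. Then

$$
|s|\le\xi,\qquad|\nabla_y\ell|^2\le2\alpha(1+\xi),\qquad\rho^2|x|^2\le4\sigma^2(1+\xi). \tag{5}
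$$

**Moments.** In the rest of this appendix, $\theta\in[0,1]$ is arbitrary and $M=n^{1-\theta}\mathbb EL^\theta$. For $0\le r\le\rho$, (4) gives $\mathbb E_rL^\theta=e^{\theta I}Q(r)^{-d/2}$, where

$$
Q(r)=\Big(1-\theta\rho\frac{1+r}{1+\rho}\Big)\Big(1+\theta\rho\frac{1-r}{1-\rho}\Big)=1-\theta^2\rho^2+\frac{\theta\rho(\rho-r)}{1-\rho^2}\big(2-\theta\rho(\rho+r)\big).
$$

In particular $\mathbb E_rL=(1-r\rho)^{-d}$. Since $2-2\theta\rho^2\ge1-\theta^2\rho^2$,

$$
\mathbb E_rL^\theta\le\mathbb EL^\theta\,\Big(1+\frac{\theta\rho(\rho-r)}{1-\rho^2}\Big)^{-d/2}. \tag{6}
$$

**Tilting.** Let $\tilde P$ have density $L^\theta/\mathbb EL^\theta$ with respect to $P_\rho$, and let $z=\ell-\log n$. For $\phi\ge0$,

$$
n\,\mathbb E\phi=M\,\tilde{\mathbb E}[e^{-\theta z}\phi]. \tag{7}
$$

Under $\tilde P$, the pair $(U,V)$ is distributed as $(U_0/(1-\theta\rho),\,V_0/(1+\theta\rho))$. Hence $\tilde{\mathbb E}G=\bar G$, and for $d\ge2$,

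$$
\text{the density of }\ell\text{ given }V\text{ under }\tilde P\text{ is at most }C(1-\theta\rho)/\sigma. \tag{8}
$$

## Appendix B: Proof of the Upper Bound in Theorem 4.1

We must show that $J_n\le CN/\sigma^2$. The proof has three stages.

1. Bound Fisher information by the entropy lost when a little noise is added.
2. Bound that entropy, which is the mutual information between the two sets.
3. When $I$ is close to $\log n$, first reveal the pairs with a large density ratio, and apply the first two stages to the remaining pairs.

Let $O_tf(y)=\int f(e^{-t}y+\sqrt{1-e^{-2t}}\,y')\,\gamma(dy')$ be the Ornstein–Uhlenbeck semigroup, with generator $\mathcal A=\Delta-y\cdot\nabla$. Acting on $y$, it sends $L_\rho$ to $L_{\rho e^{-t}}$. Acting on $Y$, it therefore sends $\mathbf L_\rho$ to $\mathbf L_{\rho e^{-t}}$. We will use the Cauchy–Schwarz inequality in the form

$$
(O_tg)^2/O_tf\le O_t(g^2/f), \tag{9}
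$$

with the convention $0/0=0$.

**Lemma B.1.** *Let $f$ be a bounded probability density with respect to $\gamma$, in any dimension. Put $f_t=O_tf$ and*

$$
K(t)=\int f_t\log f_t\,d\gamma,\qquad F(t)=\int\frac{(\partial_tf_t)^2}{f_t}\,d\gamma .
$$

*Then $F$ is nonincreasing, and $F(\delta)\le2\big(K(0)-K(\delta)\big)/\delta^2$ for all $\delta>0$.*

For a joint law $P$, let $\mathcal I_m(P)$ be the mutual information between $X$ and $\pi Y$, for $m$ independent pairs from $P$ and an independent uniform permutation $\pi$.

**Lemma B.2.** *Let $0<\psi(x,y)\le1$ be measurable, and put $\tau_k=\mathbb E_{\rho^{2k-1}}[\psi L_\rho]$. Then*

$$
\mathcal I_n(P_\rho)\le n\,\mathbb E\log\frac1\psi+\sum_{k\ge1}\frac{(\tau_k-1)_+}k .
$$

*If $k_0$ is the least positive integer with $d\rho^{2k_0}\le1/2$, the terms with $k\ge k_0$ sum to at most $4d\rho^{2k_0}$.*

**Lemma B.3.** *If $P$ has density $\Lambda$ with respect to the product of its marginals, then $\mathcal I_m(P)\le2\sqrt m\,\mathbb E_P\sqrt\Lambda$.*

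### B.1 Proof of Lemma B.1

Monotonicity follows from (9). For the inequality we may assume that $f$ is bounded below, by mixing it with the constant 1 and then using Fatou's lemma and dominated convergence. For $t>0$, all derivatives of $h=\log f_t$ are then bounded, which justifies the integrations by parts below.

Write $f_t\,d\gamma=e^{-\Phi}dy=d\nu$ and $D(t)=\int|\nabla h|^2d\nu$. The standard entropy identities (Bakry et al., 2014, Chapter 5) are

$$
K'=-D,\qquad D'=-2\int\big(\|\nabla^2h\|_{\rm HS}^2+|\nabla h|^2\big)\,d\nu .
$$

Since $\partial_tf_t/f_t=\Delta h-\nabla\Phi\cdot\nabla h$, the integrated Bochner identity for the measure $\nu$ gives

$$
F=\int(\Delta h-\nabla\Phi\cdot\nabla h)^2d\nu=\int\big(\|\nabla^2h\|^2_{\rm HS}+\nabla h^{\top}\nabla^2\Phi\,\nabla h\big)\,d\nu .
$$

The measure $\nu$ is a mixture of Gaussians with covariance $v\,\mathrm{Id}$, where $v=1-e^{-2t}$. So $\nabla^2\Phi$ equals $v^{-1}\mathrm{Id}$ minus $v^{-2}$ times the conditional covariance of the mixture center. As $v^{-1}\le1+1/(2t)$, we obtain

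$$
F\le-\frac{D'}2+\frac D{2t}.
$$

Multiply by $t$ and integrate by parts:

$$
\int_\varepsilon^\delta tF(t)\,dt\le\frac{\varepsilon D(\varepsilon)}2+K(\varepsilon)-K(\delta)\le K(0)-K(\delta).
$$

The last step uses $\varepsilon D(\varepsilon)\le K(0)-K(\varepsilon)$, which holds because $D$ is nonincreasing. The left side is at least $F(\delta)(\delta^2-\varepsilon^2)/2$. Let $\varepsilon\to0$. ∎

### B.2 Proof of Lemma B.2

By symmetry, $\mathcal I_n(P_\rho)=\mathbb E\log\mathbf L_\rho$ may be computed on the paired sample. Let $W=\prod_i\psi(x_i,y_i)$. Jensen's inequality gives

$$
\mathcal I_n(P_\rho)\le\log\mathbb E[W\mathbf L_\rho]+n\,\mathbb E\log(1/\psi),
$$

where

$$
\mathbb E[W\mathbf L_\rho]=\frac1{n!}\sum_\pi\int\prod_i(\psi L)(x_i,y_i)\,L(x_i,y_{\pi(i)})\,d\gamma^{\otimes2n}.
$$

Each integral factors over the cycles of $\pi$. In a cycle of length $k$, bound all factors $\psi$ but one by 1. The other $2k-1$ kernels $L_\rho$ compose to $L_{\rho^{2k-1}}$. So the cycle contributes at most $\tau_k\le1+e_k$, where $e_k=(\tau_k-1)_+$.

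By the cycle-index formula, $\mathbb E[W\mathbf L_\rho]$ is at most the coefficient of $t^n$ in

$$
\exp\Big(\sum_k\frac{(1+e_k)t^k}k\Big)=\frac1{1-t}\exp\Big(\sum_k\frac{e_kt^k}k\Big).
$$

That coefficient is at most $\exp(\sum_ke_k/k)$, which proves the first claim.

Put $q=\rho^2$. For $k\ge k_0$ we have $\tau_k\le(1-q^k)^{-d}\le1+2dq^k$. The tail is therefore at most

$$
\frac{2dq^{k_0}}{k_0(1-q)}\le\frac{2dq^{k_0}}{1-q^{k_0}}\le4dq^{k_0}.\qquad∎
$$

### B.3 Proof of Lemma B.3

Put $y'_j=y_{\pi(j)}$. By the chain rule, $\mathcal I_m(P)$ is at most the sum over $j$ of the mutual information between $y'_j$ and $(X,y'_{<j},\pi(1),\dots,\pi(j-1))$.

Given these variables, the density of $y_j'$ with respect to its marginal is $k^{-1}\sum_i\Lambda(x_i,\cdot)$, where $i$ runs over the $k=m-j+1$ unused indices. One of these is the true partner of $y'_j$. Given the true pair, each other term $\Lambda(x_i,y_j')$ has mean 1. Jensen's inequality and $\log(1+t)\le\sqrt t$ give

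$$
\mathcal I_m(P)\le\sum_{k=1}^m\mathbb E_P\log\Big(1+\frac\Lambda k\Big)\le2\sqrt m\,\mathbb E_P\sqrt\Lambda.\qquad∎
$$

### B.4 Two Direct Cases

Apply Lemma B.1 to $Y\mapsto\mathbf L_{\rho e^\delta}(X,Y)$, which is bounded by (3), and average over $X$. Whenever $\rho e^\delta<1$, this gives

$$
\alpha^2J_n\le\frac2{\delta^2}\,\mathcal I_n(P_{\rho e^\delta}). \tag{10}
$$

It also shows that $\alpha^2J_n$ is nondecreasing in $\rho$.

**Case 1: $\sigma\le1/2$.** Take $e^\delta=\sqrt2$. Lemma B.2 with $\psi=1$ and $k_0=1$ gives $\mathcal I_n(P_{\sqrt2\rho})\le8\sigma^2$. Since $\alpha\ge\sigma^2$ and $N\ge1$, (10) gives $J_n\le CN/\sigma^2$.

**Case 2: $\theta<1/4$ and $\theta\sigma\le1$.** By (2), $M\ge ne^{-\theta\bar G}\ge ne^{-2}$. The bound $J_n\le nJ_1$ suffices.

### B.5 Shifting by One Nat

In the remaining cases $\sigma>1/2$, so $I\ge1/8$. Define $\rho_+=\rho e^\delta$ by $I(\rho_+)=I+1$. Then $1-\rho_+^2=e^{-2/d}(1-\rho^2)$. Concavity of $I\mapsto1-e^{-2I/d}$ gives $\rho\le\rho_+\le3\rho$. Moreover,

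$$
1\le\frac{1-\theta^2\rho^2}{1-\theta^2\rho_+^2}\le\frac{1-\rho^2}{1-\rho_+^2}=e^{2/d}.
$$

Thus, with $\theta$ held fixed, replacing $\rho$ by $\rho_+$ increases each of $\sigma$, $\alpha$, $\omega$ and $n^{1-\theta}\mathbb EL^\theta$ by at most a constant factor. Since $\alpha$ is the derivative of $I$ in $\log\rho$, we also have $\delta\asymp1/\alpha$.

*For the rest of Appendix B, $\theta$ and $J_n$ keep their original values. All other quantities, including $M=n^{1-\theta}\mathbb EL^\theta$, are evaluated at $\rho_+$, and we drop the subscript.* In this notation (10) reads $J_n\le C\,\mathcal I_n(P_\rho)$.

### B.6 Case 3: $\theta\ge1/4$

It suffices to prove $\mathcal I_n(P_\rho)\le CM/(1+\omega)$. Use Lemma B.2 with $\psi=(1+L/n)^{-1}$. By (7),

$$
\tau_1\le n\,\mathbb E\log\frac1\psi=M\,\tilde{\mathbb E}\big[e^{-\theta z}\log(1+e^z)\big].
$$

The integrand is at most $e^{(1-\theta)z}$ for $z\le0$, and at most $(1+z)e^{-z/4}$ for $z>0$. In particular it is bounded. If $\omega>1$, then $d\ge2$ and $\theta<1$, and (8) bounds its expectation by $C/\omega$. So both displayed quantities are at most $CM/(1+\omega)$.

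For $2\le k<k_0$, put $q=\rho^2$ and $S_k=q+\dots+q^{k-1}$. Then $S_k\ge q$ and $S_k\ge(k-1)/(2d)$. Since $\psi L\le n^{1-\theta}L^\theta$, inequality (6) gives

$$
\frac{\tau_k}M\le\Big(1+\frac{S_k}4\Big)^{-d/2}\le\Big(1+\frac q4\Big)^{-d/4}\Big(1+\frac{k-1}{8d}\Big)^{-d/4}\le e^{-\sigma^2/20}\Big(1+\frac{k-1}8\Big)^{-1/4}.
$$

These terms contribute at most $CMe^{-\sigma^2/20}$ to the sum in Lemma B.2. The terms with $k\ge k_0$ contribute at most $2\le2Me^{-\sigma^2/8}$, because $M\ge e^{I/4}\ge e^{\sigma^2/8}$. Since $\omega\le\sigma$, this completes the case.

### B.7 Case 4: $\theta<1/4$ and $\theta\sigma>1$

Here it suffices to prove

$$
J_n\le CM\theta/\sigma. \tag{11}
$$

We have $d\ge\sigma^2>16$. By (2) and the shift, $|\log n-I|\le3\theta\sigma^2$.

**A moment bound.** Put $u=\theta z$. Since $1/(\theta\sigma^2)\le\theta$, we have $|G|/\sigma^2\le\theta(3+|u|)$. Also $\tilde{\mathbb E}(V/d-1)^2\le2\theta^2+4/d\le6\theta^2$. By (8), the density of $u$ given $V$ under $\tilde P$ is at most $C/(\theta\sigma)$. Integrating first over $u$ in (7), we get

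$$
n\,\mathbb E\big[(\theta^2+\xi^2)\mathbf 1_{u\ge-2}\big]\le\frac{CM\theta^2}{\theta\sigma}\int_{-2}^\infty(1+t^2)e^{-t}dt\le\frac{CM\theta}\sigma. \tag{12}
$$

**A more informative observation.** Fix a smooth function $\varphi:\mathbb R\to[0,1]$ equal to 0 on $(-\infty,-2]$ and to 1 on $[-1,\infty)$. Put $w=\varphi^4$. Then

$$
w'^2+w''^2\le Cw,\qquad w'^2\le2\|w''\|_\infty(1-w).
$$

The second inequality follows from Taylor's theorem and $1-w\ge0$. Below, $w$ and its derivatives are evaluated at $u$.

Draw $n$ pairs from $P_\rho$. Independently label each pair *heavy* with probability $w$, and *light* otherwise. Then run the Ornstein–Uhlenbeck process on every $y_i$ for time $t$. Reveal the heavy pairs with their pairing, and the $m$ light pairs as a broken sample.

The broken sample at correlation $\rho e^{-t}$ can be simulated from this observation. It therefore has no more Fisher information about $t$. The law of $m$ does not depend on $t$, and the two parts are independent given $m$. Writing $F_{\rm heavy}$ and $F_{\rm light}$ for their expected Fisher informations at $t=\delta$, we have

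$$
J_n\le C\alpha^{-2}(F_{\rm heavy}+F_{\rm light}). \tag{13}
$$

**Heavy pairs.** For fixed $x$, the function $wL$ is smooth and compactly supported in $y$. By (9),

$$
F_{\rm heavy}=n\int\frac{(O_\delta\mathcal A(wL))^2}{O_\delta(wL)}\,d\gamma^{\otimes2}\le n\int\frac{(\mathcal A(wL))^2}{wL}\,d\gamma^{\otimes2}.
$$

Since $\mathcal AL=-\alpha sL$, the chain rule gives

$$
\mathcal A(wL)=L\big[-\alpha s(w+\theta w')+|\nabla_y\ell|^2(\theta w'+\theta^2w'')\big].
$$

By (5) and (12), $F_{\rm heavy}\le C\alpha^2M\theta/\sigma$.

**Light pairs.** Let $p=\mathbb E(1-w)$ and $a(y)=\mathbb E[1-w\mid y]>0$. At time 0, the law $P^\circ$ of a light pair has density $(1-w)L/p$. By symmetry, both of its marginals have density $a/p$.

Apply Lemma B.1 to the shuffled light $y$'s, conditionally on $m$ and the light $x$'s. After averaging over these $x$'s, $K(t)$ is the mutual information between the two light sets at time $t$, plus $m$ times the relative entropy of $O_t(a/p)\gamma$ with respect to $\gamma$.

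Between times 0 and $\delta$, the first term decreases by at most $\mathcal I_m(P^\circ)$. The relative entropy decreases at rate at most $p^{-1}\int|\nabla a|^2/a\,d\gamma$, by (9) and $\nabla O_t=e^{-t}O_t\nabla$. As $\mathbb Em=np$,

$$
F_{\rm light}\le\frac2{\delta^2}\Big(\mathbb E\,\mathcal I_m(P^\circ)+n\delta\int\frac{|\nabla a|^2}a\,d\gamma\Big). \tag{14}
$$

For the second term, write $x=\rho y+\sqrt{1-\rho^2}\,Z$ with $Z\sim\gamma$ independent of $y$. By (3), $\ell=I+(|x|^2-|Z|^2)/2$. Differentiating at fixed $Z$ gives $\nabla a(y)=-\theta\rho\,\mathbb E[w'x\mid y]$. Cauchy–Schwarz and $w'^2\le C(1-w)$ give

$$
|\nabla a|^2/a\le C\theta^2\,\mathbb E\big[\rho^2|x|^2\mathbf 1_{u\ge-2}\mid y\big].
$$

By (5), (12) and $\delta\sigma^2\le C$, the second term in the parentheses of (14) is at most $CM\theta/\sigma$.

For the first term, the density ratio of $P^\circ$ satisfies $\Lambda\le pL/(a(x)a(y))$. Use Lemma B.3, the bound $\mathbb E\sqrt m\le\sqrt{np}$, and then the arithmetic–geometric mean inequality with symmetry:

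$$
\mathbb E\,\mathcal I_m(P^\circ)\le2n\,\mathbb E\frac{(1-w)e^{z/2}}{\sqrt{a(x)a(y)}}\le2n\,\mathbb E\frac{(1-w)e^{z/2}}{a(y)}.
$$

The factor $1-w$ vanishes unless $z\le-1/\theta$. By (7) and (8), the event $a(y)\ge1/2$ contributes at most

$$
4M\,\tilde{\mathbb E}\big[e^{(1/2-\theta)z}\mathbf 1_{z\le-1/\theta}\big]\le\frac{CM}\sigma e^{-1/(4\theta)}.
$$

On the event $a(y)<1/2$, bound $e^{z/2}$ by $e^{-1/(2\theta)}$ and condition on $y$, which cancels $a(y)$. By Markov's inequality and (12), this event contributes at most

$$
2ne^{-1/(2\theta)}\gamma(a<1/2)\le4ne^{-1/(2\theta)}\,\mathbb Ew\le\frac{CM}{\theta\sigma}e^{-1/(2\theta)}.
$$

Both bounds are at most $CM\theta/\sigma$. Since $\delta\asymp1/\alpha$, (13) and (14) give (11). This proves the upper bound in all cases. ∎

## Appendix C: Proof of the Lower Bound in Theorem 4.1 and of Theorem 4.2

We return to the notation of Section 3. The pair $(n^{-1/2}\sum x_i,\ n^{-1/2}\sum y_i)$ has law $P_\rho$, so $J_n\ge J_1$. If $\sigma\le1/2$, then $N\le C$ and the lower bound follows. Assume from now on that $\sigma>1/2$, which holds whenever $I\ge2$.

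**Lemma C.1.** *Suppose that $r=\rho$, or that $I\ge2$, $r>0$ and $I-1\le I(r)\le I$. Then*

$$
\operatorname{Var}_rT\le C\Big(\frac bn\Big)^2\frac M{1+\theta\omega},\qquad\mu'(I(r))\ge c\,\frac bn\,\frac M{1+\omega}.
$$

In the proof we use $z=\ell-\log b$. Identity (7) still holds, because $b=n$ unless $\theta=0$.

### C.1 The Variance

For $i\ne j$, the term $\bar\kappa(x_i,y_j)$ has mean zero. It is uncorrelated with every other term of $T$ except $\bar\kappa(x_j,y_i)$. Writing $\|\cdot\|$ for the norm in $L^2(\gamma\otimes\gamma)$, we get

$$
\operatorname{Var}_rT\le\frac1n\mathbb E_r\bar\kappa^2+2\|\bar\kappa\|^2\le\frac4n\big(\mathbb E_r\kappa^2+3\|\kappa\|^2\big)+2\|\kappa\|^2.
$$

Since $\kappa\le L$, we have $\|\kappa\|^2\le\mathbb E\kappa$. By (4), $\ell$ is stochastically increasing in $r$, so $\mathbb E_r\kappa^2\le b\,\mathbb E\kappa$. Hence $\operatorname{Var}_rT\le18(b/n)\mathbb E\kappa$. Finally,

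$$
\mathbb E\kappa=\frac bnM\,\tilde{\mathbb E}\min\big(e^{(1-\theta)z},e^{-\theta z}\big)\le\frac bn\,\frac{CM}{1+\theta\omega}.
$$

For the last step, the minimum is at most 1. When $\theta\omega>1$, we have $d\ge2$, and we use (8) together with the fact that the minimum has integral $1/(\theta(1-\theta))$.

### C.2 The Slope

The mean $\mathbb E_rT$ equals $\mathbb E_r\kappa$ minus a constant. Differentiating with the representation (4), and using $r\le\rho$, gives

$$
\mu'(I(r))=\frac{1-r^2}{rd}\cdot\frac\rho2\,\mathbb E_r\Big[L\mathbf 1_{L<b}\Big(\frac U{1+r}+\frac V{1-r}\Big)\Big]\ge\frac12\,\mathbb E_r\Big[L\mathbf 1_{L<b}\frac Vd\Big].
$$

Restrict the expectation to the event

$$
\mathcal E=\{\bar G-\eta\le G<\bar G,\ V\ge d/2\},\qquad\eta=\frac{\sigma}{4(1-\theta\rho)(1+\omega)}.
$$

By (2), $I+\bar G\le\log b$, with equality unless $\theta=1$. Thus on $\mathcal E$ we have $L<b$ and $(1-\theta)z\ge-1/4$.

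We claim that $L_r\ge cL$ on $\mathcal E$. This is trivial for $r=\rho$. Otherwise, since $G\le\alpha$ on $\mathcal E$,

$$
\log\frac{L_r}L=I(r)-I+\frac{\rho-r}2\Big(\frac V{1-r}-\frac U{1+r}\Big)\ge-1-\frac{\rho-r}\rho\,\alpha .
$$

Let $\alpha_r$ be the value of $\alpha$ at correlation $r$. As in Section B.5, $\alpha\le2e^2\alpha_r$. Also $(\rho-r)/\rho\le\log(\rho/r)\le1/\alpha_r$. This proves the claim, and (7) now gives

$$
\mu'(I(r))\ge c\,\mathbb E[L\mathbf 1_{\mathcal E}]\ge c\,\frac bnM\,\tilde P(\mathcal E).
$$

Under $\tilde P$,

$$
G-\bar G=\frac\rho2\Big(\frac{U_0-d}{1-\theta\rho}-\frac{V_0-d}{1+\theta\rho}\Big).
$$

With probability at least $c$ we have $V_0\in[d,d+\sqrt d]$, and then $V\ge d/2$. Given such a $V_0$, the event $\mathcal E$ asks that $U_0$ lie in an interval of length $\sqrt d/(2(1+\omega))$ whose right endpoint is in $[d,d+\sqrt d]$. The density bound of Appendix A gives $\tilde P(\mathcal E)\ge c/(1+\omega)$. This proves Lemma C.1. ∎

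### C.3 Completing the Proofs

The function $t\mapsto(1+\theta t)/(1+t)$ is nonincreasing, and $\omega\le\sigma$. Hence Lemma C.1 gives

$$
\frac{\mu'(I(r))^2}{\operatorname{Var}_rT}\ge\frac{cM}{1+\theta\omega}\Big(\frac{1+\theta\omega}{1+\omega}\Big)^2\ge\frac{cM}{1+\theta\omega}\Big(\frac{1+\theta\sigma}{1+\sigma}\Big)^2\ge\frac{cN}{\sigma^2}. \tag{15}
$$

The Cramér–Rao inequality for the bounded statistic $T$ at $r=\rho$ gives $J_n\ge cN/\sigma^2$. This completes the proof of Theorem 4.1. ∎

Now let $I\ge2$. Both bounds in Lemma C.1 are uniform over the window. Clipping moves $T$ closer to its mean, and $\mu^{-1}$ is Lipschitz with constant $1/\inf\mu'$. The computation in (15) therefore bounds the risk of $\hat I$ by $C\sigma^2/N$. The risk is also at most 1, since $\hat I$ lies in the window.

For the converse we use the van Trees inequality (Gill and Levit, 1995). Consider a regular one-parameter model with Fisher information $J$, and an absolutely continuous prior density $\lambda$ that vanishes at the endpoints of its interval. The inequality states that every estimator has Bayes squared error at least $(\int\lambda'^2/\lambda+\int J\lambda)^{-1}$.

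The prior in Theorem 4.2 has $\int\lambda'^2/\lambda=4\pi^2$. Since $\alpha^2J_n$ is nondecreasing in the correlation and $\alpha\le2e^2\alpha_r$, the Fisher information throughout the window is at most $4e^4J_n\le CN/\sigma^2$. The Bayes risk is therefore at least

$$
\frac1{4\pi^2+CN/\sigma^2}\ge c\min\{1,\sigma^2/N\}.
$$

This proves Theorem 4.2. ∎
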